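\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\x}{\mathbf x}
\newcommand{\f}{\mathbf f}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\s}{\mathbf s}
\newcommand{\zero}{\mathbf 0}
\newcommand{\FNN}{\mathcal F_{\mathrm{NN}}}
\newcommand{\risk}{\mathcal R}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf An Elementary Proof of the Convergence Rate of the Belted and Ensembled Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence rate that Tang and Li obtained for their Belted and Ensembled Neural Network (BENN). The assumptions, widths, depths and weight bound are those of the original theorem. The difficult step is to approximate a Lipschitz function of $p$ variables to order $(NL)^{-2/p}$ by a network of width $O(N)$ and depth $O(L)$ with controlled weights, which is usually done by bit extraction. We use instead the observation that the partial sums of one orbit of the tent map $u\mapsto4|u|-6$ can follow any 1-Lipschitz function to within a constant. The network looks up a few points of the orbit, iterates the map, and adds. The statistical error is then bounded by rounding the weights and taking one exponential moment. No result from approximation theory or empirical process theory is needed.
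\end{abstract}

\section{Introduction}

In sufficient dimension reduction, a predictor $\X\in\real^p$ is replaced by a statistic $\f(\X)\in\real^d$, $d<p$, that loses no information about a response $Y$, in the sense that
\[
Y\indep\X\mid\f(\X).
\]
See \citet{li2018} for the general theory. \citet{tang2024} estimate such a statistic by regressing a family of transformations of $Y$, the ensemble, on a neural network that has one layer of width $d$, the belt. Their main result (Theorem 2 of that paper) bounds the mean squared error in terms of the sample size, the ensemble size, and the widths and depths on both sides of the belt. A generative counterpart, with a different loss, has since been studied by \citet{tan2026}.

A proof of this bound needs three ingredients:
\begin{enumerate}
\item a network of the prescribed size, with admissible weights, that is close to the regression function;
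\item a bound on the complexity of the network class;
\item an inequality that turns these two into a risk bound for least squares.
\end{enumerate}
According to the outline in their main text, Tang and Li obtain these from \citet{shenyz2020}, \citet{shen2024} and \citet{gyorfi2002}, respectively. The first is the hardest. It rests on a bit-extraction construction, and its statement does not bound the weights, which therefore need separate attention. \citet{ou2024} give a construction with bounded weights for Lipschitz functions of one variable. \citet{nagler2026} gives one for every dimension and smoothness, and simplifies several of the standard components. His theorem is sharper than we need, and it goes through two-layer piecewise linear interpolation, digit extraction, point fitting and median smoothing. Its width and depth carry an unspecified constant factor, whereas Tang and Li prescribe both exactly.

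In this paper we prove all three ingredients directly. Our approximating network uses none of the four devices just listed. It consists of two sums of step functions followed by $L$ repetitions of one fixed layer, so its size and its weights can be read off. The second and third ingredients take a paragraph each.

Section~\ref{sec:benn} recalls the estimator. Section~\ref{sec:approx} presents the approximation result and its precursors. Section~\ref{sec:rate} states the convergence rate and its consequence for the tuning parameters. Complete proofs are in the Supplementary Material, which follows Section~\ref{sec:rate}.

\section{Sufficient dimension reduction via BENN}\label{sec:benn}

\subsection{Neural network}

Let $\sigma(u)=\max\{u,0\}$, applied to vectors componentwise.

\begin{definition}
The class $\FNN(p,l,r,q,B)$ consists of the maps
\[
A_{l+1}\circ\sigma\circ A_l\circ\cdots\circ\sigma\circ A_1:\real^p\to\real^q
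\]
with $l$ hidden layers of width $r$, where each $A_i$ is affine and has all its weights and biases in $[-B,B]$.
\end{definition}

Let $T$ denote componentwise truncation to $[-B_y,B_y]$, where $B_y$ is given in Assumption~\ref{ass:g} below. The truncated BENN class is
\[
\mathcal F=\{T\circ\tilde\h\circ\tilde\f:\ \tilde\f\in\FNN(p,l_1,r_1,d,B_w),\ \tilde\h\in\FNN(d,l_2,r_2,m,B_w)\}.
\]

\subsection{Objective function at sample level}

Let $\{g(\cdot,t):t\in[0,\tau]\}$ be the ensemble, let $t_j=(j-1)\tau/m$ for $j=1,\dots,m+1$, and put $\g(y)=(g(y,t_j))_{j=1}^m$. The data $(\X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(\X,Y)$, with $n\ge2$, and $E_n$ denotes the sample average. The estimator $\hat\phi=(\hat\phi_1,\dots,\hat\phi_m)$ is a measurable choice of
\[
\hat\phi\in\operatorname*{argmin}_{\phi\in\mathcal F}E_n\|\g(Y)-\phi(\X)\|^2,
\]
where $\|\cdot\|$ is the Euclidean norm. With $s(\x,t)=E[g(Y,t)\mid\X=\x]$, its error is measured by
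\[
\mathcal L=E\int\sum_{j=1}^m\int_{t_j}^{t_{j+1}}|s(\x,t)-\hat\phi_j(\x)|^2\,dt\,dP_\X(\x).
\]

\section{Approximation via the tent map}\label{sec:approx}

\subsection{The orbit and the network}

Every point of $[-2,2]$ has two preimages under $u\mapsto4|u|-6$, one in $[1,2]$ and one in $[-2,-1]$. An orbit that is built backwards can therefore be steered up or down at each step. This gives the lemma on which the paper rests.

\begin{lemma}\label{lem:tent}
Let $M$ be a positive integer and let $F:[0,M]\to\real$ be 1-Lipschitz. There are $u_0,\dots,u_M\in[-2,2]$ with $u_{k+1}=4|u_k|-6$ such that, for all integers $0\le a<b\le M$ and all real $z\in[a,b)$,
\begin{equation}\label{eq:tent}
\Big|F(z)-F(a)-\sum_{k=a}^{b-1}\{\sigma(z-k+u_k)-\sigma(z-k)\}\Big|\le13 .
\end{equation}
\end{lemma}

Take $M=(NL)^2$ and cut $[0,M]$ into $NL$ blocks of length $NL$. A network of width $O(N)$ can use $L$ layers to find the block that contains $z$ and to load every $L$-th orbit point of that block. In $L$ more layers it regenerates the other orbit points and forms the sum in \eqref{eq:tent}. This leads to the next proposition.

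\begin{proposition}\label{prop:approx}
For every $p$ and every $R\ge1$ there is a constant $C=C(p,R)\ge1$ with the following property. Suppose that
\begin{enumerate}
\item the components of $\f:\real^p\to\real^q$ satisfy $|f_j(\zero)|\le R$ and $|f_j(\x)-f_j(\x')|\le R\|\x-\x'\|_\infty$;
\item $N,L$ are positive integers and $S=NL$;
\item $l\ge9L+2$, $\ r\ge\max\{2p+2N,\ q(4N+6)\}$ and $B\ge CS^2$.
\end{enumerate}
Then, for every random vector $\Z$ in $\real^p$, there is an $\tilde\f\in\FNN(p,l,r,q,B)$ such that
\[
P\big(\|\Z\|_\infty\le R,\ \|\tilde\f(\Z)-\f(\Z)\|_\infty>CS^{-2/p}\big)\le pS^{-4}.
\]
\end{proposition}

The law of $\Z$ is arbitrary. This matters because the input of the second network is the output of the first, which need not have a density.

\subsection{Relation with precursors}

Storing many bits in one weight goes back to \citet{bartlett1998}, and \citet{yarotsky2018} used it to store the increments of a function on a fine grid. Laying the rows of the grid on a line with gaps between them, and discarding thin strips along the grid, follows \citet{shenyz2020}; see also \citet{nagler2026}.

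Closest to Lemma~\ref{lem:tent} is the work of \citet{yarotsky2020}, who read bits from the itinerary of a polynomial map. Tent-map iterates are used to extract bits by \citet{vardi2021}, and to encode a target function in a recurrent network in \citet{recurrences2026}. The greedy choice of signs in our proof is that of first-order sigma-delta quantization, which \citet{gunturk2021} apply to networks; compare also \citet[Section 8.7]{devore2021}. What we have not seen before is the combination in \eqref{eq:tent}: the greedy rule acts on the orbit points themselves, so they can be added as they are and no bit is ever recovered.

Carrying partial sums through the layers is standard \citep{devore2021}, as is trading weight magnitude for depth \citep{ou2024}.

\section{Convergence rate of BENN}\label{sec:rate}

\subsection{Notations and assumptions}

Put $\s(\x)=(s(\x,t_j))_{j=1}^m$, and let $\Omega_\X$ be the support of $\X$. The following are the assumptions of \citet{tang2024}; their assumption on the grid is built into our definition of $t_j$.

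\begin{assumption}\label{ass:g}
There is a $B_y\ge1$ such that $|g(y,t)|\le B_y$ for all $y$ and $t$.
\end{assumption}

\begin{assumption}\label{ass:x}
$\Omega_\X\subseteq[-B_x,B_x]^p$.
\end{assumption}

\begin{assumption}\label{ass:t}
$|s(\x,t)-s(\x,t')|\le L_s|t-t'|$ for all $\x\in\Omega_\X$ and $t,t'\in[0,\tau]$.
\end{assumption}

\begin{assumption}\label{ass:lip}
$\s=\h\circ\f$, where each component of $\f:\real^p\to\real^d$ is $L_f$-Lipschitz and each component of $\h:\real^d\to\real^m$ is $L_h$-Lipschitz. Neither $\f$ nor $L_h$ depends on $m$.
\end{assumption}

The constants in $\lesssim$ and $\asymp$ may depend on $p$, $d$, $\tau$, $\f(\zero)$, the constants in these assumptions, and the constants in the relation $B_w\asymp n$ below. They do not depend on $n$, $m$, $L_1$, $L_2$, $N_1$ or $N_2$.

\subsection{Convergence rate}

\begin{theorem}[\citealp{tang2024}, Theorem 2]\label{thm:rate}
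Suppose that
\begin{enumerate}
\item Assumptions \ref{ass:g}--\ref{ass:lip} hold;
\item $B_w\ge B_y$ and $B_w\asymp n$;
\item for some positive integers $L_1,L_2,N_1,N_2$,
\begin{align*}
l_1&=12L_1+14,& r_1&=\max\{4p\lfloor N_1^{1/p}\rfloor+3p,\ 12dN_1+8d\},\\
l_2&=12L_2+14,& r_2&=\max\{4d\lfloor N_2^{1/d}\rfloor+3d,\ 12mN_2+8m\}.
\end{align*}
\end{enumerate}
Then
\begin{equation}\label{eq:rate}
\mathcal L\lesssim m^{-2}+\frac{(L_1N_1^2+L_2N_2^2m^2)(L_1+L_2)\log n}{n}+(N_1L_1)^{-4/p}+(N_2L_2)^{-4/d}.
\end{equation}
\end{theorem}

In the original statement, the factor $(L_1+L_2)\log n$ is increased by the nonnegative quantity $L_1\log N_1+L_2\log m+L_2\log N_2$. So \eqref{eq:rate} implies the bound as stated there.

The first term of \eqref{eq:rate} comes from the grid in $t$, and the last two come from Proposition~\ref{prop:approx}. The remaining term comes from the next proposition, in which
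\[
\risk(\phi)=m^{-1}\int\|\phi-\s\|^2\,dP_\X .
\]

\begin{proposition}\label{prop:oracle}
Suppose that Assumptions \ref{ass:g} and \ref{ass:x} hold and $B_w\ge1$. Let $J$ be the number of weights and biases of a member of $\mathcal F$, let $D=l_1+l_2+2$, and let $r=\max\{p,d,m,r_1,r_2\}$. Then, for every $\phi_0\in\mathcal F$,
\[
E\risk(\hat\phi)\le2\risk(\phi_0)+C'n^{-1}JD\log(nrB_w),
\]
where $C'$ depends only on $B_x$ and $B_y$.
\end{proposition}

This is an inequality of a classical type \citep{barron1991,gyorfi2002}, and we claim no novelty for its proof. The rounding argument is the one in \citet{schmidt2020}. We work with the loss averaged over the $m$ outputs, so the ensemble needs no separate treatment.

\subsection{Optimal rates of tuning parameters}

\begin{theorem}[\citealp{tang2024}, Theorem 3]\label{thm:tuning}
In the setting of Theorem~\ref{thm:rate}, let $d\le p-2$, $m\asymp n^\alpha$, $L_i\asymp n^{\beta_i}$ and $N_i\asymp n^{\gamma_i}$, with nonnegative exponents satisfying
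\[
\alpha=\frac p{(p+2)(d+2)},\qquad\beta_1+\gamma_1=\frac p{2p+4},\qquad\beta_1=\beta_2,\qquad\gamma_1=\gamma_2+\alpha .
\]
Then $\mathcal L\lesssim n^{-2/(p+2)}\log n$. No choice of the tuning parameters makes the right side of \eqref{eq:rate} of smaller order than $n^{-2/(p+2)}$.
\end{theorem}

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Proof of Lemma \ref{lem:tent}}

We choose $u_M,u_{M-1},\dots,u_0$ in this order, keeping both $u_k$ and
\[
e_k=F(M)-F(k)-\sum_{i=k}^{M-1}u_i
\]
in $[-2,2]$. Start with $u_M=0$; note that $e_M=0$. Given $u_{k+1},e_{k+1}\in[-2,2]$, the number $\rho=e_{k+1}+F(k+1)-F(k)$ lies in $[-3,3]$. Let $u_k=\pm(u_{k+1}+6)/4$ with the sign of $\rho$, either sign if $\rho=0$. Then $u_{k+1}=4|u_k|-6$ and $1\le|u_k|\le2$. Moreover $e_k=\rho-u_k$, so $|e_k|=\big||\rho|-|u_k|\big|\le2$.

Now let $c=\lfloor z\rfloor$. Then
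\[
\Big|F(z)-F(a)-\sum_{k=a}^{c-1}u_k\Big|\le|F(z)-F(c)|+|e_a-e_c|\le5 .
\]
The $k$-th summand in \eqref{eq:tent} equals $u_k$ if $k\le c-2$, equals $0$ if $k\ge c+3$, and always lies between $0$ and $u_k$. Hence the sum in \eqref{eq:tent} differs from $\sum_{k=a}^{c-1}u_k$ in at most four terms, and by at most $2$ in each. \qed

\subsection{Proof of Proposition \ref{prop:approx}}

Let $K=\lfloor S^{2/p}/(2p)\rfloor$ and $\delta=S^{-4}$. If $K<2$, then $S^{2/p}<4p$ and the zero network will do, because $|f_j|\le R+R^2$ on $[-R,R]^p$. So assume $K\ge2$. We have
\[
2K^p\le S^2,\qquad(p-1)K\le S,\qquad K-1\ge S^{2/p}/(8p).
\]

\paragraph{Step 1: shift the grid.}
For $\theta\in[0,1)$, the change of variables $\xi_i=\theta+(K-1)(x_i+R)/(2R)$ maps $[-R,R]^p$ into $[0,K)^p$. Call $\x\in[-R,R]^p$ \emph{regular} if every $\xi_i$ has fractional part at most $1-\delta$. For a fixed $\x$, the set of $\theta$ for which this fails has length at most $p\delta$. By Fubini's theorem, we can fix a $\theta$ such that
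\[
P(\|\Z\|_\infty\le R,\ \Z\text{ is not regular})\le p\delta .
\]
It now suffices to approximate $\f$ at regular points. There we can compute step functions exactly, because
\[
H(\rho)=\{\sigma(\rho+\delta)-\sigma(\rho)\}/\delta
\]
equals the indicator of $\rho\ge0$ whenever the fractional part of $\rho$ is at most $1-\delta$.

\paragraph{Step 2: reduce to one variable.}
Fix a component $f_j$ and write $f_j(\x)=f_j(\zero)+\eta\psi(\xi)$, where $\eta=2R^2/(K-1)$. The function $\psi$ is 1-Lipschitz for $\|\cdot\|_\infty$. On $[0,K]^p$ it therefore varies by at most $K$, and it vanishes at the image of $\x=\zero$.

For $\kappa=(\kappa_2,\dots,\kappa_p)\in\{0,\dots,K-1\}^{p-1}$, put $o(\kappa)=2\sum_{i=2}^pK^{i-1}\kappa_i$ (an empty sum if $p=1$), and define
\[
F(o(\kappa)+\rho)=\psi(\rho,\kappa),\qquad0\le\rho\le K .
\]
The numbers $o(\kappa)$ run once through $0,2K,\dots,2K^p-2K$, so these intervals are separated by gaps of length $K$. Extend $F$ linearly across the gaps, and by a constant after the last interval. Then $F$ is 1-Lipschitz on $[0,S^2]$ and $|F|\le K$. Furthermore,
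\begin{equation}\label{eq:z}
z=\xi_1+o(\lfloor\xi_2\rfloor,\dots,\lfloor\xi_p\rfloor)\in[0,S^2)
\quad\text{satisfies}\quad|F(z)-\psi(\xi)|\le1 ,
\end{equation}
and $z$ has the same fractional part as $\xi_1$. Let $u_0,\dots,u_{S^2}$ be the orbit that Lemma~\ref{lem:tent} provides for $F$.

\paragraph{Step 3: build the network.}
We describe the network as a program acting on real registers. Each hidden layer contains the neurons $\sigma(\rho)$ and $\sigma(-\rho)$ for every register $\rho$, together with some extra neurons. The new values of the registers are affine functions of that layer. In particular, $\rho=\sigma(\rho)-\sigma(-\rho)$ and $|\rho|=\sigma(\rho)+\sigma(-\rho)$ are available, and each evaluation of $H$ costs two extra neurons. There are three stages of $L$ layers each. Let $\x$ be regular.

\emph{(a) Compute $z$.} Start with the registers $\xi_1,\dots,\xi_p$. We have
\[
z=\xi_1+\sum_{i=2}^p\sum_{k=1}^{K-1}2K^{i-1}H(\xi_i-k).
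\]
The double sum has at most $S=NL$ terms. Add them to the first register, at most $N$ per layer. The width is at most $2p+2N$.

\emph{(b) Load the block.} Let $a=S\lfloor z/S\rfloor$. For $b\in\{0,S,\dots,S^2-S\}$ put
\[
U(b)=(-b,\ F(b),\ u_b,\ u_{b+L},\ \dots,\ u_{b+(N-1)L}),
\]
and put $U(-S)=0$. By telescoping,
\[
U(a)=\sum_{k=0}^{S-1}\{U(kS)-U(kS-S)\}H(z-kS).
\]
Keep the register $z$, start $N+2$ further registers $(w,v,\omega_0,\dots,\omega_{N-1})$ at $(z,0,\dots,0)$, and add these $S$ vectors to them, $N$ per layer. The width is $2(N+3)+2N=4N+6$. At the end, $w=z-a$, $v=F(a)$ and $\omega_i=u_{a+iL}$.

\emph{(c) Run the orbit.} Drop $z$ and repeat $L$ times the simultaneous update
\[
v\leftarrow v+\sum_{i=0}^{N-1}\{\sigma(w-iL+\omega_i)-\sigma(w-iL)\},\qquad
\omega_i\leftarrow4|\omega_i|-6,\qquad w\leftarrow w-1 .
\]
The width is $4N+4$. After $\nu<L$ updates we have $\omega_i=u_k$ and $w-iL=z-k$, where $k=a+iL+\nu$. As $i$ and $\nu$ vary, $k$ runs once through $a,\dots,a+S-1$. So \eqref{eq:tent}, with $b=a+S$, shows that the final $v$ is within $13$ of $F(z)$.

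The output is $f_j(\zero)+\eta v$. By \eqref{eq:z}, it differs from $f_j(\x)$ by at most $14\eta\le224pR^2S^{-2/p}$. Stage (a) does not depend on $j$, and we run stages (b) and (c) for the $q$ components side by side. The resulting network has $3L$ hidden layers and width at most $r$.

\paragraph{Step 4: bound the weights.}
The input of each neuron is, up to sign, a sum of at most two registers and a constant of size at most $S^2$. Each register is an affine function of the preceding layer, or of $\x$, with coefficients of size at most $6S^2/\delta=6S^6$. Also $\eta\le2R^2$ and $|f_j(\zero)|\le R$. Hence, if $C$ is large enough, all weights and biases are at most $C^3S^6\le B^3$ in absolute value.

For $i=1,\dots,3L+1$, multiply the $i$-th weight matrix by $B^{-2}$ and the $i$-th bias vector by $B^{-2i}$. All entries now lie in $[-B,B]$. Since $\sigma$ is positively homogeneous, the output has been multiplied by $B^{-(6L+2)}$. Undo this by appending to each output $6L+2$ layers $\rho\mapsto B\sigma(\rho)-B\sigma(-\rho)$. The depth is now $9L+2$. Layers $\rho\mapsto\sigma(\rho)-\sigma(-\rho)$ and neurons with zero weights bring the depth and width to exactly $l$ and $r$. \qed

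\subsection{Proof of Proposition \ref{prop:oracle}}

\paragraph{Step 1: round the weights.}
A member of $\mathcal F$ is a composition of $D$ affine maps of dimensions at most $r$. Each is followed by $\sigma$, by the identity (at the belt) or by $T$, all of which are 1-Lipschitz in each coordinate and fix $0$. Put $G=(r+1)B_w$ and $b=\max\{1,B_x\}$. By induction, on $\Omega_\X$ the $i$-th layer has entries of size at most $bG^i$. If every parameter is moved by at most $\epsilon$ within $[-B_w,B_w]$, then the largest change $\Delta_i$ in the $i$-th layer satisfies
\[
\Delta_0=0,\qquad\Delta_i\le G\Delta_{i-1}+\epsilon bG^i,\qquad\text{so}\quad\Delta_D\le\epsilon DbG^D .
\]
Take $\epsilon=(nDbG^D)^{-1}$, and let $\mathcal N\subseteq\mathcal F$ consist of the networks whose parameters are integer multiples of $\epsilon$. Every member of $\mathcal F$ is then within $1/n$ of a member of $\mathcal N$, in each output and uniformly on $\Omega_\X$, and
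\begin{equation}\label{eq:net}
\log|\mathcal N|\le J\log(3B_w/\epsilon)\lesssim JD\log(nrB_w).
\end{equation}

\paragraph{Step 2: take an exponential moment.}
For $\phi\in\mathcal F$, define
\[
\ell_\phi=m^{-1}\{\|\g(Y)-\phi(\X)\|^2-\|\g(Y)-\s(\X)\|^2\}
=m^{-1}\big\langle\s(\X)-\phi(\X),\ 2\g(Y)-\phi(\X)-\s(\X)\big\rangle .
\]
Since $E[\g(Y)\mid\X]=\s(\X)$, we have $E\ell_\phi=\risk(\phi)$. All components of $\g$, $\s$ and $\phi$ are bounded by $B_y$, so $|\ell_\phi|\le4B_y^2$ and, by the Cauchy--Schwarz inequality, $E\ell_\phi^2\le16B_y^2\risk(\phi)$. Let $\lambda=1/(32B_y^2)$. From $e^x\le1+x+x^2$ for $|x|\le1$ we get
\[
Ee^{-\lambda\ell_\phi}\le1-\lambda\risk(\phi)/2\le e^{-\lambda\risk(\phi)/2}.
\]
By independence, $W_\phi=\risk(\phi)/2-E_n\ell_\phi$ satisfies $Ee^{n\lambda W_\phi}\le1$. Jensen's inequality then gives
\[
E\max_{\phi\in\mathcal N}W_\phi\le\frac1{n\lambda}\log\sum_{\phi\in\mathcal N}Ee^{n\lambda W_\phi}\le\frac{32B_y^2\log|\mathcal N|}{n}.
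\]
Replacing $\hat\phi$ by its neighbor in $\mathcal N$ changes $\ell_{\hat\phi}$ and $\risk(\hat\phi)$ by at most $4B_y/n$, and so changes $W_{\hat\phi}$ by at most $6B_y/n$. Because $\hat\phi$ minimizes $E_n\ell_\phi$,
\[
\risk(\hat\phi)=2E_n\ell_{\hat\phi}+2W_{\hat\phi}\le2E_n\ell_{\phi_0}+2\max_{\phi\in\mathcal N}W_\phi+12B_y/n .
\]
Take expectations and use \eqref{eq:net}. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Write $S_i=N_iL_i$, and let $V$ be the second term on the right side of \eqref{eq:rate}.

We first fix the constants. Let $R_1=\max\{1,B_x,\sqrt pL_f,\|\f(\zero)\|_\infty\}$ and $C_1=C(p,R_1)$, so that $\|\f\|_\infty\le R_1+R_1^2$ on $\Omega_\X$. Since $|h_j(\f(\X))|=|s(\X,t_j)|\le B_y$ almost surely, we have $|h_j(\zero)|\le B_y+\sqrt dL_h(R_1+R_1^2)$ for all $j$ and $m$. Let $R_2$ be the larger of this bound and $R_1+R_1^2+C_1$, and let $C_2=C(d,R_2)$. Then $\f$ and $\h$ satisfy the first condition of Proposition~\ref{prop:approx}, with $R_1$ and $R_2$ respectively.

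We may assume that
\begin{equation}\label{eq:large}
B_w\ge\max\{C_1,C_2\}(S_1^2+m^2S_2^2).
\end{equation}
Otherwise $B_w\asymp n$ gives $V\ge n^{-1}(S_1^2+m^2S_2^2)\log2\gtrsim1$, and \eqref{eq:rate} follows from $\mathcal L\le4\tau B_y^2$.

The prescribed architecture is large enough for Proposition~\ref{prop:approx}. Indeed, $l_i\ge9L_i+2$, and
\[
r_1\ge\max\{7p,\ d(12N_1+8)\}\ge\max\{2p+2N_1,\ d(4N_1+6)\},
\]
and likewise for $r_2$ with $(d,m,N_2)$ in place of $(p,d,N_1)$. Apply the proposition to $\f$ with $\Z=\X$ to obtain $\tilde\f$, and then to $\h$ with $\Z=\tilde\f(\X)$ to obtain $\tilde\h$. Whenever $\|\tilde\f(\X)-\f(\X)\|_\infty\le C_1S_1^{-2/p}$, we have $\|\tilde\f(\X)\|_\infty\le R_2$. So, outside an event of probability at most $pS_1^{-4}+dS_2^{-4}$,
\[
\|\tilde\h(\tilde\f(\X))-\h(\f(\X))\|_\infty\le C_2S_2^{-2/d}+\sqrt dL_hC_1S_1^{-2/p}.
\]
Truncation does not increase this error, and it bounds the error by $2B_y$ on the exceptional event. Hence $\phi_0=T\circ\tilde\h\circ\tilde\f\in\mathcal F$ satisfies
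\[
\risk(\phi_0)\lesssim S_1^{-4/p}+S_2^{-4/d}.
\]

Next, $r_1\lesssim N_1$ and $r_2\lesssim mN_2$. In Proposition~\ref{prop:oracle} we therefore have $J\lesssim L_1N_1^2+L_2N_2^2m^2$ and $D\lesssim L_1+L_2$. By \eqref{eq:large}, $r\lesssim n$, so $\log(nrB_w)\lesssim\log n$. That proposition now gives
\[
E\risk(\hat\phi)\lesssim V+S_1^{-4/p}+S_2^{-4/d}.
\]
Finally, $|s(\x,t)-s(\x,t_j)|\le L_s\tau/m$ for $t\in[t_j,t_{j+1}]$, so
\[
\mathcal L\le2\tau^3L_s^2m^{-2}+2\tau E\risk(\hat\phi).
\]
This proves \eqref{eq:rate}. \qed

\subsection{Proof of Theorem \ref{thm:tuning}}

The stated choice gives $L_1\asymp L_2$, $N_1\asymp mN_2$ and $S_1\asymp n^{p/(2p+4)}$. Hence $V\asymp n^{-1}S_1^2\log n\asymp n^{-2/(p+2)}\log n$ and $S_1^{-4/p}\asymp n^{-2/(p+2)}$. Also $S_2\asymp S_1/m\asymp n^{\alpha d/2}$, so $S_2^{-4/d}\asymp m^{-2}\asymp n^{-2\alpha}$, and $2\alpha\ge2/(p+2)$ because $d\le p-2$. This proves the upper bound.

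For any tuning parameters, the right side of \eqref{eq:rate} is at least $n^{-1}S_1^2\log2+S_1^{-4/p}$. The first of these terms is at least $n^{-2/(p+2)}\log2$ if $S_1\ge n^{p/(2p+4)}$, and the second is at least $n^{-2/(p+2)}$ otherwise. \qed

\end{document}
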